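# The Rate Penalty of Gradient-Based Entropy-Constrained Training for Smooth Strongly Convex Losses

Claude

*Autonomous unpublished manuscript*

***Abstract*—Entropy-adaptive federated learning uses gradient steps to minimize a client's loss over updates of entropy at most $R$ bits per coordinate. We determine what any gradient method can guarantee for this problem. Our results are worst-case over smooth strongly convex losses with condition number $\kappa$. They hold as the dimension $D\to\infty$, for an arbitrarily small loss tolerance per coordinate. We give an exact single-letter formula for the entropy needed to match the best entropy-$R$ update, in the worst case over finite sets of levels. Polynomially many gradient queries attain it, and $2^{o(D)}$ queries cannot improve it. For the worst bounded codebook of rate $R$, the required bit rate is at least $\frac12\log_2(1+\kappa(4^R-1))$. A number of queries independent of $D$ comes within half a bit of this bound, and the gap vanishes as $\kappa\to\infty$. Over such codebooks, rate-aware training beats training followed by compression by an unbounded factor as $R\to0$ when $\kappa>3$. For $R\ge1$, it lowers the worst-case rate by at most 0.21 bit per coordinate.**

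## I. Introduction

Clients in federated learning (FL) usually quantize and entropy code their updates before sending them to the parameter server (PS) [1]. Hamidi and Liang [2] argue that training should anticipate this step. Their entropy-adaptive FL (EA-FL) minimizes the local loss under a bound on the entropy of the quantized update, by running gradient steps on a Lagrangian.

The analysis in [2] concerns the gradient norm of that Lagrangian. It does not compare the resulting update with the best update of the prescribed entropy. Since the constraint is not convex, the two may be far apart. This leaves open how much a better local solver could achieve, and how much any such solver gains over training first and compressing afterwards.

We answer these questions for smooth strongly convex losses with condition number $\kappa$, in the worst case and in high dimension. We ask what rate a solver needs in order to match the loss of the best rate-$R$ update. Our contributions are as follows:

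- We reduce the problem, in both directions, to quantizing one vector to a prescribed squared error. The converse hides a good update from any randomized algorithm that makes $2^{o(D)}$ queries.
- For the histogram entropy used in EA-FL, we obtain the exact optimal rate $\Psi_\kappa(R)$ over finite sets of levels. We evaluate it up to universal constant factors. It is asymptotic to $\kappa R$ as $R\to0$ for integer $\kappa$, and it is $R+\frac12\log\kappa+O(1)$ for $R\ge1$.
- For arbitrary bounded codebooks, we show that the optimal bit rate lies between
$$\Phi_\kappa(R)\triangleq\tfrac12\log\big(1+\kappa(4^R-1)\big)\tag{1}$$
and $\Phi_\kappa(R)+\frac12$. The gap tends to zero as $\kappa\to\infty$. Up to this gap, the condition number multiplies the signal-to-noise ratio $4^R-1$.
- We bound the gain over training followed by compression. It can be large at low rates, but over the worst codebook it decays exponentially in $R$.

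**Notation.** Vectors are bold, $\boldsymbol x[i]$ is an entry, and $\|\cdot\|$ is the Euclidean norm, with unit ball $\mathcal B$. Logarithms are binary. We write $H$ for entropy, $I$ for mutual information and $h$ for the binary entropy function.

## II. Related Works

QSGD [1] and entropy-constrained stochastic quantization [3] compress a vector that is already given. EA-FL [2] moves the entropy into the training objective. Harbuzova, Ordentlich and Polyanskiy [4] show that, for Gaussian weights, one codebook is within 0.11 bit of optimal for all quadratic losses. Their encoder selects the best codeword outright. We study the cost of being unable to find that codeword.

The closest results concern sparsity. Liu and Barber [5] show that iterative thresholding matches the best $s$-sparse vector with a support of about $(2\kappa-1)s$, and that no thresholding operator does better. Axiotis and Sviridenko [6] obtain support $O(\kappa s)$ by adaptive regularization and conjecture that polynomial-time algorithms need an essentially linear dependence on $\kappa$. Lin, Mirrokni and Woodruff [7] address this computational conjecture for least squares. Our low-rate factor $\kappa$ is the counterpart of that barrier. Support size, however, ignores the precision of the entries and says nothing about dense updates. Our bounds cover every rate, apply to all query algorithms and need no complexity assumption.

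Several of our tools are classical. The relaxation in Lemma 1 has the form of the $Q$-aggregation objective [8], and we solve it by the Frank–Wolfe method [9]. Averaging sampled codewords is Maurey's argument [10]. Turning a relaxation gap into an oracle lower bound is in the spirit of Vondrák's symmetry gap [11]. Enclosing a convex hull in a union of balls to bound its volume goes back to Elekes [12].

## III. System Model

### A. Local Problem

Fix one client and one round, and let $f(\boldsymbol x)$ be the local loss after the update $\boldsymbol x\in\mathbb R^D$. The uplink is noiseless.

**Assumption 1:** $f$ belongs to the class $\mathcal F_\kappa$ of 1-strongly convex functions with $\kappa$-Lipschitz gradient, where $\kappa>1$.

The *histogram entropy* $\hat H(\boldsymbol y)$ is the entropy of $\boldsymbol y[i]$ for a uniform index $i$. For an update on the quantization grid, the entropy used in [2] is $D\hat H(\boldsymbol y)$. Given a finite set of levels $\mathcal A\subset\mathbb R$ and a rate $R>0$, the entropy-constrained problem is to minimize $f$ over
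$$\mathcal S(\mathcal A,R)\triangleq\{\boldsymbol c\in\mathcal A^D:\hat H(\boldsymbol c)\le R\}.$$

### B. Solvers

A *solver* adaptively queries points $\boldsymbol x$, receives $f(\boldsymbol x)$ and $\nabla f(\boldsymbol x)$, and outputs the update $\boldsymbol y$ that the PS will use. It may use randomness and unlimited computation. It *uses $n$ bits* if the PS computes $\boldsymbol y$ from an $n$-bit message and shared randomness. EA-FL followed by its quantizer is a solver.

The output is *$\epsilon$-competitive* with a finite set $\mathcal S$, known to both sides, if
$$f(\boldsymbol y)\le\min_{\boldsymbol c\in\mathcal S}f(\boldsymbol c)+\epsilon D.$$
Throughout, $D\to\infty$ while $\kappa,R,\epsilon$ and $\mathcal A$ stay fixed.

We call a rate requirement *infeasible* for a sequence of sets $\mathcal S$ if there are $\epsilon,a>0$ with the following property. For every sequence of solvers making at most $2^{aD}$ queries, there are losses in $\mathcal F_\kappa$ on which the probability of meeting the requirement with an $\epsilon$-competitive output tends to zero.

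## IV. Reduction to Quantization

The first lemma finds a ball in which every point is competitive.

**Lemma 1.** *Let $\mathcal S$ have diameter at most $b\sqrt D$. With $\lceil2\kappa b^2/\epsilon\rceil+1$ queries, one can find a distribution $\pi$ on $\mathcal S$, with mean $\boldsymbol m$ and variance $V=\mathbb E_\pi\|\boldsymbol c-\boldsymbol m\|^2$, and the point $\boldsymbol u=\boldsymbol m-\nabla f(\boldsymbol m)/\kappa$, such that*
$$f(\boldsymbol m)+V/2\le\min_{\mathcal S}f+\epsilon D.$$
*Moreover, $f(\boldsymbol y)\le f(\boldsymbol m)+V/2$ whenever*
$$\|\boldsymbol y-\boldsymbol u\|^2\le\|\boldsymbol u-\boldsymbol m\|^2+V/\kappa.\tag{2}$$

*Proof.* See Appendix A. □

The second lemma forces every solver into essentially the same ball.

**Lemma 2.** *Let $b\ge1$, $0<\epsilon\le1$ and $\Gamma=3\kappa^2b$. Let $(\boldsymbol m,\boldsymbol u,\boldsymbol c)$ be random, with $\|\boldsymbol c-\boldsymbol m\|$ and $\|\boldsymbol u-\boldsymbol m\|$ at most $b\sqrt D$. Suppose that*
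$$\Pr\{\langle\boldsymbol\theta,\boldsymbol c-\boldsymbol m\rangle\ge\epsilon D\mid\boldsymbol m,\boldsymbol u\}\le\alpha\quad\text{for all }\|\boldsymbol\theta\|\le\Gamma\sqrt D.\tag{3}$$
*Then there is $f\in\mathcal F_\kappa$, determined by $(\boldsymbol m,\boldsymbol u,\boldsymbol c)$, with the following property. For any solver making at most $T$ queries, outside an event of probability $(T+2)\alpha$, the inequality $f(\boldsymbol y)\le f(\boldsymbol c)+\epsilon D$ implies*
$$\|\boldsymbol y-\boldsymbol u\|^2\le\|\boldsymbol u-\boldsymbol m\|^2+\|\boldsymbol c-\boldsymbol m\|^2/\kappa+6\epsilon D.\tag{4}$$

*Proof.* See Appendix B. □

## V. Entropy-Constrained Updates

### A. The Exact Rate

For a finitely supported real random variable $U$, define
$$H_U(d)\triangleq\inf H(Y),\qquad I_U(d)\triangleq\inf I(U;Y),$$
where both infima are over real $Y$, jointly distributed with $U$, such that $\mathbb E(U-Y)^2\le d$. Both functions are nonincreasing.

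For a finitely supported pair $(U,X)$, put $M=\mathbb E[X|U]$ and
$$\begin{aligned}d_\kappa(U,X)&\triangleq\mathbb E(U-M)^2+\tfrac1\kappa\mathbb E(X-M)^2\\&=\mathbb E(U-X)^2-\big(1-\tfrac1\kappa\big)\mathbb E\,\mathrm{Var}(X|U).\end{aligned}\tag{5}$$
Taking suprema over such pairs, let
$$\Psi_\kappa(R)\triangleq\sup_{H(X)\le R}H_U\big(d_\kappa(U,X)\big),\qquad\Psi^-_\kappa(R)\triangleq\sup_{H(X)\le R}I_U\big(d_\kappa(U,X)\big).$$
Clearly $\Psi^-_\kappa\le\Psi_\kappa$.

**Lemma 3.** *The functions $H_U$ and $I_U$ are right-continuous. If $U$ is a uniformly chosen entry of $\boldsymbol u\in\mathbb R^D$, then for every $d\ge0$ there is $\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol u\|^2\le Dd$ and $\hat H(\boldsymbol y)\le H_U(d)+O(\log D/D)$. The implied constant is universal.*

*Proof.* See Appendix C. □

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every finite $\mathcal A$ and $\epsilon>0$, a deterministic solver with polynomially many queries is $\epsilon$-competitive with $\mathcal S(\mathcal A,R)$ and has $\hat H(\boldsymbol y)\le\Psi_\kappa(R)+o(1)$.*

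*(b) If $R'<\Psi_\kappa(R)$, then for some finite $\mathcal A$ the requirement $\hat H(\boldsymbol y)\le R'$ is infeasible for $\mathcal S(\mathcal A,R)$.*

*(c) If $R'<\Psi^-_\kappa(R)$, the same holds for the requirement of using $DR'$ bits, with any code.*

*Proof.* (a) Partition $\mathcal S(\mathcal A,R)$ by histogram into at most $(D+1)^{|\mathcal A|}$ classes. Apply Lemma 1 to each class, and keep the result with the smallest $f(\boldsymbol m)+V/2$.

Draw $\boldsymbol c\sim\pi$ and an independent uniform index $i$, and set $(U,X)=(\boldsymbol u[i],\boldsymbol c[i])$. The law of $X$ is the histogram of the class, so $H(X)\le R$. Since $U$ is a function of $i$, we have $\mathbb E\,\mathrm{Var}(X|U)\ge V/D$. Also $\mathbb E(U-X)^2=(\|\boldsymbol u-\boldsymbol m\|^2+V)/D$. Hence (5) gives
$$D\,d_\kappa(U,X)\le\|\boldsymbol u-\boldsymbol m\|^2+V/\kappa.$$
Lemma 3 now supplies a point that satisfies (2) and has the claimed entropy.

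(b) Choose $(U,X)$ with $H(X)\le R$ and $H_U(d)>R'$, where $d=d_\kappa(U,X)$. We may assume $H(X)<R$. Indeed, replacing $X$ by its most likely value with a small probability strictly lowers a positive entropy. It changes $d$ arbitrarily little, and $H_U$ is right-continuous. Choose $\epsilon\in(0,1]$ with $H_U(d+7\epsilon)>R'$, and let $\mathcal A$ be the support of $X$.

Let $\boldsymbol u$ be a uniformly random rearrangement of a vector over the support of $U$ whose histogram is within $O(1/D)$ of the law of $U$. Given $\boldsymbol u$, draw the entries $\boldsymbol c[i]$ independently from the law of $X$ given $U=\boldsymbol u[i]$. Put $\boldsymbol m=\mathbb E[\boldsymbol c|\boldsymbol u]$.

Let $b\ge1$ bound the diameter of the union of the two supports. Hoeffding's inequality gives (3) with $\alpha=\exp(-2\epsilon^2D/(b\Gamma)^2)$. By the law of large numbers, with probability $1-o(1)$ we have $\boldsymbol c\in\mathcal S(\mathcal A,R)$ and
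$$\|\boldsymbol u-\boldsymbol m\|^2+\|\boldsymbol c-\boldsymbol m\|^2/\kappa\le D(d+o(1)).$$
Take $a>0$ with $2^{aD}\alpha\to0$. By Lemma 2, except with probability $o(1)$, an $\epsilon$-competitive output satisfies
$$\|\boldsymbol y-\boldsymbol u\|^2\le D(d+6\epsilon+o(1)).\tag{6}$$

Fix $\boldsymbol u,\boldsymbol y$ satisfying (6), and let $Y=\boldsymbol y[i]$ for a uniform $i$. Generate $U$ from $\boldsymbol u[i]$ so that the two differ with probability $O(1/D)$. The triangle inequality in $L^2$ gives $\mathbb E(U-Y)^2\le d+7\epsilon$ for large $D$. Therefore $\hat H(\boldsymbol y)=H(Y)>R'$. Averaging over the random loss yields a fixed loss on which the success probability is $o(1)$.

(c) Repeat the construction with $I_U$ in place of $H_U$. Fix $\boldsymbol y$, and let $\mathcal E$ be the set of rearrangements that satisfy (6). If it is nonempty, take $\boldsymbol u$ uniform on $\mathcal E$ and $i$ uniform. Subadditivity of entropy gives
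$$\log|\mathcal E|\le D\,H(\boldsymbol u[i]\mid\boldsymbol y[i])\le D\big(H(\boldsymbol u[i])-I_U(d+7\epsilon)\big).$$
The last step uses the coupling above and data processing.

There are $2^{DH(\boldsymbol u[i])-o(D)}$ rearrangements in all. Given the shared randomness, the PS has at most $2^{DR'}$ possible outputs. Since $R'<I_U(d+7\epsilon)$, a union bound shows that (6) has probability $o(1)$. □

### B. Evaluation of the Rate

For $R\le1$, define $p\in(0,\frac12]$ by $h(p)=R$. For $R>1$, set $p=1$. Let $G(s)=(1+s)\log(1+s)-s\log s$, which is the largest entropy of a nonnegative integer variable with mean $s$.

**Theorem 2.** *Let $\kappa>1$ and $s=\kappa p$.*

*(a) $\Psi_\kappa(R)\le\lceil\kappa\rceil R$, and $\liminf_{R\to0}\Psi^-_\kappa(R)/R\ge\kappa$.*

*(b) If $R\le1$, then $c_0G(s)\le\Psi^-_\kappa(R)\le\Psi_\kappa(R)\le7G(s)$ for a universal $c_0>0$.*

*(c) If $s\ge1$, then*
$$R+\tfrac12\log s-2.4\le\Psi^-_\kappa(R)\le\Psi_\kappa(R)\le R+\tfrac12\log s+3.8.$$

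*Proof.* See Appendix D. □

**Remark 1.** *The upper bounds in (b) and (c) use stochastic rounding to a uniform grid, as EA-FL does. Their proof also applies with the coordinate index in place of $U$. Rounding the vector $\boldsymbol m$ of Theorem 1(a) therefore attains them in expected loss and expected entropy. Each Frank–Wolfe step on a histogram class is a sort, so this solver takes polynomial time for fixed $\mathcal A$.*

## VI. Arbitrary Codebooks

### A. A Closed-Form Rate

We now let the benchmark be any *rate-$R$ codebook*, meaning a nonempty set $\mathcal S\subset\sqrt D\,\mathcal B$ with $|\mathcal S|\le2^{DR}$. The converse uses a codebook that has many nearly orthogonal candidates around a typical direction.

**Lemma 4.** *Fix $0<R_0<R$ and $0<\delta<1$, and put $\sigma=2^{-R_0}$ and $\mu=\sqrt{1-\sigma^2}$. There is $a_0>0$ such that, for large $D$, some rate-$R$ codebook has the following property. For at least half of all unit vectors $\boldsymbol e$, it contains $J=\lceil2^{a_0D}\rceil$ points*
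$$\boldsymbol c_j=\sqrt D\Big(\lambda_j\boldsymbol e+\sqrt{1-\lambda_j^2}\,\boldsymbol v_j\Big),\qquad\mu\le\lambda_j\le\mu+\delta,$$
*where the $\boldsymbol v_j$ are unit vectors orthogonal to $\boldsymbol e$, and $\langle\boldsymbol v_j,\boldsymbol v_k\rangle\le\delta^2$ for $j\ne k$.*

*Proof.* See Appendix E. □

**Theorem 3.** *Suppose Assumption 1 holds, and let*
$$\tau=\min\Big\{\kappa,\sqrt{\kappa(4^R-1)}\Big\},\qquad\gamma=\tfrac12\log\frac{(1+\tau)^2}{1+\tau^2}\le\tfrac12.$$

*(a) If $0\le R'<\Phi_\kappa(R)$, then using $DR'$ bits is infeasible for some sequence of rate-$R$ codebooks.*

*(b) For every rate-$R$ codebook and $0<\epsilon\le1$, a solver with $O(\kappa/\epsilon)$ queries is $\epsilon$-competitive with probability $1-o(1)$. It uses $D\min\{\lceil\kappa\rceil R,\ \Phi_\kappa(R)+\gamma\}+o(D)$ bits.*

*Proof.* (a) Choose $0<R_0<R$ with $\Phi_\kappa(R_0)>R'$, and take $\sigma,\mu$ as in Lemma 4. Put $t=\sigma^2/(\kappa\mu^2)$, so that $t/(1+t)=4^{-\Phi_\kappa(R_0)}$. Choose $\epsilon\in(0,1]$ so small that
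$$\omega^2\triangleq\frac t{1+t}+\frac{6\epsilon}{\mu^2(1+t)^2}<4^{-R'}.$$
Let $b=\max\{1,t\mu\}$, $\Gamma=3\kappa^2b$ and $\delta=\epsilon/(4\Gamma)$. Take the codebook of Lemma 4. Draw $\boldsymbol e$ uniformly from the directions covered by that lemma, and draw $\boldsymbol c$ uniformly from the corresponding $J$ points. Set $\boldsymbol m=\mu\sqrt D\,\boldsymbol e$ and $\boldsymbol u=(1+t)\boldsymbol m$. Then $\|\boldsymbol c-\boldsymbol m\|^2\le\sigma^2D$.

To check (3), fix $\boldsymbol\theta\ne\boldsymbol0$ with $\|\boldsymbol\theta\|\le\Gamma\sqrt D$. Suppose that $k$ indices satisfy $\langle\boldsymbol\theta,\boldsymbol v_j\rangle\ge2\delta\|\boldsymbol\theta\|$. The sum of those $\boldsymbol v_j$ has norm at least $2\delta k$ and at most $\sqrt{k+k^2\delta^2}$, so $k\le1/(3\delta^2)$. Every other index satisfies $\langle\boldsymbol\theta,\boldsymbol c_j-\boldsymbol m\rangle\le3\delta\Gamma D<\epsilon D$. Thus (3) holds with $\alpha=1/(3\delta^2J)$.

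Apply Lemma 2 to a solver with at most $2^{a_0D/2}$ queries. Except with probability $o(1)$, a competitive output satisfies
$$\|\boldsymbol y-\boldsymbol u\|^2\le D\big(\mu^2t(1+t)+6\epsilon\big)=\omega^2\|\boldsymbol u\|^2.$$
For fixed $\boldsymbol y$, this confines $\boldsymbol e$ to a cap of angular radius $\arcsin\omega$, whose normalized measure is at most $\omega^{D-1}$. The success probability is therefore at most $2\cdot2^{DR'}\omega^{D-1}+o(1)=o(1)$.

(b) Apply Lemma 1 with tolerance $\epsilon/2$. The average of $\lceil\kappa\rceil$ independent samples from $\pi$ satisfies (2) in expectation. Hence some tuple of samples satisfies (2), and sending its indices gives the first rate.

For the second rate, let $\bar V$ be the smallest positive multiple of $\epsilon D$ that is at least $V$. Since $V\le D$, it takes $O(1)$ bits to send. Let $\mathcal K$ be the compact set of means of distributions on $\mathcal S$ with variance at most $\bar V$, and let $\eta=\sqrt{\bar V/\kappa}$.

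For such a distribution, with mean $\boldsymbol m'$, and any $\boldsymbol\xi$, we have $\mathbb E\|\boldsymbol m'+\boldsymbol\xi-\boldsymbol c\|^2\le\bar V+\|\boldsymbol\xi\|^2$. It follows that, for every $r\ge1$,
$$\mathcal K+r\eta\mathcal B\subset\mathcal S+\eta\sqrt{\kappa+r^2}\,\mathcal B.$$
Write $\nu=\big(\mathrm{vol}(\mathcal K+\eta\mathcal B)/\mathrm{vol}(\eta\mathcal B)\big)^{1/D}$. The Brunn–Minkowski inequality says that $\mathrm{vol}^{1/D}$ is superadditive under sums of nonempty compact sets. Applying it to $\mathcal K+\eta\mathcal B$ and $(r-1)\eta\mathcal B$ gives
$$\nu+r-1\le2^R\sqrt{\kappa+r^2}.\tag{7}$$

Put $\tau_0=\sqrt{\kappa(4^R-1)}$, so that $4^{\Phi_\kappa(R)}=1+\tau_0^2$. If $\tau_0\le\kappa$, then $r=\kappa/\tau_0$ in (7) gives $\nu\le1+\tau_0$. Otherwise $r=1$ gives
$$\frac{\nu^2}{1+\tau_0^2}\le\frac{(\kappa+1)(\tau_0^2+\kappa)}{\kappa(\tau_0^2+1)}\le\frac{(1+\kappa)^2}{1+\kappa^2}.$$
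In both cases $\log\nu\le\Phi_\kappa(R)+\gamma$.

Now consider the points $\boldsymbol y$ with $\|\boldsymbol y-\boldsymbol m\|\le\eta$ and $\langle\nabla f(\boldsymbol m),\boldsymbol y-\boldsymbol m\rangle\le0$. By smoothness, each has $f(\boldsymbol y)\le f(\boldsymbol m)+\bar V/2$, so it is $\epsilon$-competitive. These points fill at least a fraction $\nu^{-D}/2$ of $\mathcal K+\eta\mathcal B$.

The client and the PS draw $\lceil D\nu^D\rceil$ shared uniform points from $\mathcal K+\eta\mathcal B$. With probability at least $1-e^{-D/2}$, one of them meets both conditions. The client identifies it without further queries and sends its index. □

**Remark 2.** *For fixed $R$, the gap $\gamma$ is $O(\kappa^{-1/2})$. For fixed integer $\kappa$, the ratio of the two bounds tends to one as $R\to0$, because $\Phi_\kappa(R)\sim\kappa R$. Some exponential limit on queries is necessary in (a), since exhaustive search attains rate $R$ with $2^{DR}$ queries.*

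### B. Gain over Decoupled Compression

Call a solver *decoupled* if it is given the exact minimizer $\boldsymbol x^\star$ of $f$ and uses nothing else about $f$. It may still know $\mathcal S$ and $\kappa$. This models training to convergence and then compressing.

**Theorem 4.** *Consider losses in $\mathcal F_\kappa$ with $\|\boldsymbol x^\star\|\le D$.*

*(a) For every rate-$R$ codebook and $\epsilon>0$, a decoupled solver is $\epsilon$-competitive using $R+\frac12\log\kappa+o(1)$ bits per coordinate.*

*(b) Suppose $\mathcal S$ contains the constant vectors $\pm\boldsymbol1$. A decoupled solver that is $\epsilon$-competitive with probability at least $2/3$ on every such loss uses at least $\frac12\log\frac{\kappa+1}{4(1+\epsilon)}-o(1)$ bits per coordinate.*

*Proof.* (a) Let $\boldsymbol c$ be the codeword nearest to $\boldsymbol x^\star$. Strong convexity gives $\min_{\mathcal S}f\ge f(\boldsymbol x^\star)+\|\boldsymbol c-\boldsymbol x^\star\|^2/2$. Round $\|\boldsymbol c-\boldsymbol x^\star\|^2$ up to a positive multiple $\rho^2$ of $\epsilon D$, which takes $O(\log D)$ bits to send. By smoothness, any point within $\rho/\sqrt\kappa$ of $\boldsymbol x^\star$ is $\epsilon$-competitive.

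A ball of radius $\rho$ can be covered by $\kappa^{D/2}\mathrm{poly}(D)$ balls of radius $\rho/\sqrt\kappa$ [13]. The client sends $\boldsymbol c$, $\rho$ and the index of a ball containing $\boldsymbol x^\star$.

(b) Draw $\boldsymbol x^\star$ uniformly among the vectors of norm $\sqrt D$ orthogonal to $\boldsymbol1$. The vectors $\boldsymbol n_\pm=(\boldsymbol x^\star\mp\boldsymbol1)/\sqrt{2D}$ are orthonormal. The two losses
$$f_\pm(\boldsymbol x)=\tfrac\kappa2\|\boldsymbol x-\boldsymbol x^\star\|^2-\tfrac{\kappa-1}2\langle\boldsymbol x-\boldsymbol x^\star,\boldsymbol n_\pm\rangle^2$$
lie in $\mathcal F_\kappa$, share the minimizer $\boldsymbol x^\star$, and satisfy $f_\pm(\pm\boldsymbol1)=D$.

With probability at least $1/3$, the output is competitive for both. In that case
$$\tfrac{\kappa+1}2\|\boldsymbol y-\boldsymbol x^\star\|^2\le f_+(\boldsymbol y)+f_-(\boldsymbol y)\le2(1+\epsilon)D.$$
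Put $\omega^2=4(1+\epsilon)/(\kappa+1)$. The claim is trivial if $\omega\ge1$. Otherwise each fixed output meets this condition with probability at most $\omega^{D-2}$, and a union bound finishes the proof. □

**Corollary 1.** *In the worst case over rate-$R$ codebooks and the losses of Theorem 4, solvers with $2^{o(D)}$ queries save at most $-\frac12\log(1-4^{-R})$ bits per coordinate over decoupled solvers, as $D\to\infty$ and then $\epsilon\to0$.*

*Proof.* The losses built in Appendix B have minimizers within $\Gamma\sqrt D$ of $\boldsymbol z$. Those used for Theorem 3(a) therefore have $\|\boldsymbol x^\star\|=O(\sqrt D)$. Subtract $\Phi_\kappa(R)\ge\frac12\log(\kappa(4^R-1))$ from the rate in Theorem 4(a). □

### C. Numerical Values

The table evaluates the bounds for $\kappa=100$, in bits per coordinate.

| Benchmark rate $R$ | 0.001 | 0.01 | 0.1 | 1 | 3 |
|---|---|---|---|---|---|
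| Lower bound, Theorem 3(a) | 0.093 | 0.63 | 1.99 | 4.11 | 6.31 |
| Rate-aware solver, Theorem 3(b) | 0.100 | 1.00 | 2.28 | 4.20 | 6.33 |
| Decoupled solver, Theorem 4(a) | 3.33 | 3.34 | 3.43 | 4.33 | 6.33 |

For small $\epsilon$, Theorem 4(b) shows that decoupled solvers need at least 2.32 bits in every column. This confirms the advantage of rate-aware training claimed in [2] at low rates. For every $\kappa$, Corollary 1 limits the worst-case advantage to 0.21 bit at $R=1$ and 0.012 bit at $R=3$.

## VII. Conclusion

For smooth strongly convex losses in high dimension, we found the exact worst-case entropy that a gradient method needs to match the best entropy-constrained update. For arbitrary bounded codebooks, we determined the bit rate to within half a bit. We have not proved that $\Phi_\kappa(R)$ is exact at finite $\kappa$ and $R$.

The losses in our query lower bounds are not quadratic. They cannot be, since $D+1$ queries reveal a quadratic completely. Our results do not rule out larger gains on particular training problems.

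## Appendix A: Proof of Lemma 1

The function $\varphi(\boldsymbol x)=f(\boldsymbol x)-\|\boldsymbol x\|^2/2$ is convex and $(\kappa-1)$-smooth. Hence
$$F(\pi)\triangleq f(\boldsymbol m)+V/2=\varphi(\mathbb E_\pi\boldsymbol c)+\tfrac12\mathbb E_\pi\|\boldsymbol c\|^2$$
is convex in $\pi$. It equals $f(\boldsymbol c)$ at the point mass on $\boldsymbol c$, so $\min F\le\min_{\mathcal S}f$.

On a step of relative length $\lambda$ towards another distribution, $F$ exceeds its linearization by at most $\lambda^2C/2$, where $C=(\kappa-1)b^2D$. Under this condition, $k\ge1$ Frank–Wolfe steps leave an error of at most $2C/(k+2)$ [9, Theorem 1]. Each step uses one gradient and selects the point of $\mathcal S$ nearest to $\boldsymbol m-\nabla f(\boldsymbol m)$. One last query gives $f(\boldsymbol m)$ and $\boldsymbol u$.

Finally, smoothness gives
$$f(\boldsymbol y)\le f(\boldsymbol m)+\tfrac\kappa2\big(\|\boldsymbol y-\boldsymbol u\|^2-\|\boldsymbol u-\boldsymbol m\|^2\big),$$
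which proves the claim about (2).

## Appendix B: Proof of Lemma 2

Put $\beta=\kappa-1$ and $\boldsymbol z=\boldsymbol m+\kappa(\boldsymbol u-\boldsymbol m)$. Define
$$\varphi(\boldsymbol x)=\max_{\|\boldsymbol\theta\|\le\Gamma\sqrt D}\Big\{\langle\boldsymbol\theta,\boldsymbol x-\boldsymbol m\rangle-\frac{\|\boldsymbol\theta\|^2}{2\beta}-\big(\langle\boldsymbol\theta,\boldsymbol c-\boldsymbol m\rangle-\epsilon D\big)_+\Big\}.$$
Let $\varphi_0$ be the same maximum without the last term. Both are conjugates of closed $(1/\beta)$-strongly convex functions. They are therefore convex and $\beta$-smooth, and the gradient of each is its maximizer. Thus
$$f(\boldsymbol x)=\tfrac12\|\boldsymbol x-\boldsymbol z\|^2+\varphi(\boldsymbol x),\qquad f_0(\boldsymbol x)=\tfrac12\|\boldsymbol x-\boldsymbol z\|^2+\varphi_0(\boldsymbol x)$$
belong to $\mathcal F_\kappa$. The definition also gives $\varphi(\boldsymbol c)\le\epsilon D$.

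*The solver cannot tell $f$ from $f_0$.* The maximizer $\boldsymbol\theta_0(\boldsymbol x)$ for $\varphi_0$ is the projection of $\beta(\boldsymbol x-\boldsymbol m)$ onto $\Gamma\sqrt D\,\mathcal B$. If $\langle\boldsymbol\theta_0(\boldsymbol x),\boldsymbol c-\boldsymbol m\rangle<\epsilon D$, it is also the maximizer for $\varphi$. By continuity, $f$ and $f_0$ then agree near $\boldsymbol x$.

Condition on $(\boldsymbol m,\boldsymbol u)$ and the solver's randomness, and run the solver on $f_0$. Its queries and output do not depend on $\boldsymbol c$. Apply (3) to $\boldsymbol\theta_0$ at these at most $T+1$ points, and to $-\kappa(\boldsymbol u-\boldsymbol m)$. Outside an event of probability $(T+2)\alpha$, the run on $f$ is identical, $f(\boldsymbol y)=f_0(\boldsymbol y)$, and
$$\|\boldsymbol c-\boldsymbol z\|^2\le\|\boldsymbol c-\boldsymbol m\|^2+\kappa^2\|\boldsymbol u-\boldsymbol m\|^2+2\epsilon D.\tag{8}$$

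*A competitive output is close to $\boldsymbol u$.* Suppose in addition that $f(\boldsymbol y)\le f(\boldsymbol c)+\epsilon D$. Since $\|\boldsymbol c-\boldsymbol z\|\le(\kappa+1)b\sqrt D$,
$$f_0(\boldsymbol y)\le\tfrac12\|\boldsymbol c-\boldsymbol z\|^2+2\epsilon D<\Gamma^2D/(2\beta).\tag{9}$$
If $\beta\|\boldsymbol y-\boldsymbol m\|>\Gamma\sqrt D$, then $\varphi_0(\boldsymbol y)\ge\Gamma^2D/(2\beta)$, which contradicts (9). So $\varphi_0(\boldsymbol y)=\beta\|\boldsymbol y-\boldsymbol m\|^2/2$, and completing the square gives
$$2f_0(\boldsymbol y)=\kappa\|\boldsymbol y-\boldsymbol u\|^2+\beta\kappa\|\boldsymbol u-\boldsymbol m\|^2.$$
Combining this with (8) and (9) yields
$$\kappa\|\boldsymbol y-\boldsymbol u\|^2\le\kappa\|\boldsymbol u-\boldsymbol m\|^2+\|\boldsymbol c-\boldsymbol m\|^2+6\epsilon D,$$
which implies (4).

## Appendix C: Proof of Lemma 3

Clipping $Y$ to the interval spanned by $U$ does not increase distortion, entropy or information. After clipping, near-optimal joint laws for $d_n\downarrow d$ have a weakly convergent subsequence, whose limit has distortion at most $d$. Both $I(U;Y)$ and $H(Y)=I(Y;Y)$ are weakly lower semicontinuous. This proves right-continuity.

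For the second claim, take $Y$ with distortion at most $d$ and $H(Y)<H_U(d)+1/D$. We may assume that $Y$ has finitely many values, by replacing it with $U$ on a tail event of small probability.

Consider all stochastic matrices from the $D$ indices to these values that have mean distortion at most $d$. They form a nonempty polytope. The output entropy is concave, so it is minimized at a vertex. Apart from nonnegativity there are $D+1$ constraints. The vertex therefore has at most $D+1$ nonzero entries, and at most one random row.

Assign that row to its nearest value. The distortion does not increase. The output law moves by at most $1/D$ in total variation, on at most $D+2$ values. Its entropy thus changes by $O(\log D/D)$.

## Appendix D: Proof of Theorem 2

### A. Upper Bounds

Fix $(U,X)$ with $H(X)\le R$, and let $v=\mathbb E(X-M)^2$. By (5), any $Y$ with $\mathbb E[Y|U]=M$ and $\mathbb E(Y-M)^2\le v/\kappa$ has distortion at most $d_\kappa(U,X)$.

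The average of $\lceil\kappa\rceil$ copies of $X$, conditionally independent given $U$, qualifies. Its entropy is at most $\lceil\kappa\rceil R$, which proves the upper bound in (a). If $v=0$, then $Y=X$ meets all the bounds below, so assume $v>0$.

Let $x_0$ be the most likely value of $X$, and let $p_0=\Pr\{X\ne x_0\}$. We have $p_0\le p$. This is trivial for $R>1$. For $R\le1$ it follows from $1-p_0\ge2^{-H(X)}\ge\frac12$ and $h(p_0)\le H(X)$. Since $\mathbb E[X-M|U]=0$, the Cauchy–Schwarz inequality gives
$$\mathbb E\big[|X-M|;X=x_0\big]\le\mathbb E\big[|X-M|;X\ne x_0\big]\le\sqrt{pv}.\tag{10}$$

Let $Y$ be the unbiased stochastic rounding of $M$ to the grid $x_0+\Delta\mathbb Z$, with independent randomness. Its conditional variance is at most $\min\{\Delta^2/4,\Delta|M-x_0|\}$. By (10),
$$\mathbb E(Y-M)^2\le\min\{\Delta^2/4,\ \Delta\sqrt{pv}+p\Delta^2/4\}.\tag{11}$$

Let $\bar X$ be a grid point nearest to $X$, and put $N=(Y-\bar X)/\Delta\in\mathbb Z$. The distance to $\bar X$ is affine between adjacent grid points. Hence
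$$\mathbb E|N|=\mathbb E|M-\bar X|/\Delta\le\ell\triangleq2\sqrt{pv}/\Delta+p/2.$$
Describing $X$, then $|N|$, then the sign of $N$ gives
$$H(Y)\le R+G(\ell)+\min\{1,\ell\}.\tag{12}$$

For (b), take $\Delta=0.8\sqrt{v/p}/\kappa$. Then (11) is at most $v/\kappa$, and $\ell\le3s$. We have $\min\{1,\ell\}\le G(\ell)$, $G(3s)\le3G(s)$ and $R=h(p)\le G(p)\le G(s)$. So (12) is at most $7G(s)$.

For (c), take $\Delta=2\sqrt{v/\kappa}$. Again (11) is at most $v/\kappa$, and now $\ell\le\sqrt s+\frac12$. Since $G(\ell)\le\log(e(1+\ell))$ and $s\ge1$, the bound (12) is at most $R+\frac12\log s+\log(5e)$. Finally, $\log(5e)<3.8$.

### B. Lower Bounds

*Sparse pairs.* Let $R\le1$, and let $k\ge1$ satisfy $q=kp<\frac12$. Put $t=\kappa/(\kappa+k-1)$. Take independent $B\sim\mathrm{Bern}(q)$ and $B'\sim\mathrm{Bern}(1/k)$, and set $U=B/(kt)$ and $X=BB'$. Then $H(X)=R$ and
$$(kt)^2d_\kappa(U,X)=q\big[(1-t)^2+t^2(k-1)/\kappa\big]=q(1-t).$$

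Suppose $Y$ has distortion at most $d_\kappa(U,X)$, and let $Z=\Pr\{B=1|Y\}$. Then $\mathbb E(B-Z)^2\le q(1-t)$, so $\mathrm{Var}(Z)\ge q(t-q)$. For $q<\frac12$ and all $z\in[0,1]$, the binary divergence satisfies [14]
$$\mathrm{kl}(z\|q)\ge\frac{(z-q)^2}{1-2q}\log\frac{1-q}q.$$
Since $I(U;Y)=\mathbb E\,\mathrm{kl}(Z\|q)$, we obtain
$$\Psi^-_\kappa(R)\ge q(t-q)\log\frac{1-q}q.\tag{13}$$
Divide by $h(p)$, let $p\to0$, and then let $k\to\infty$. Since $kt\to\kappa$, this completes (a).

If $s\le\frac14$, take $k=\kappa$. Then $t\ge\frac12$, and (13) is at least $\frac s8\log\frac1s$, which is of order $G(s)$. If $s>\frac14$, monotonicity in $R$ and the case $s=\frac14$ give $\Psi^-_\kappa(R)\ge\frac1{16}$.

*Dense pairs.* Let $U$ be uniform on $[0,L]$, and let $X$ be its stochastic rounding to the integers. Then $M=U$ and $d_\kappa(U,X)=v/\kappa$. The Shannon lower bound gives
$$I_U(v/\kappa)\ge\log L-\tfrac12\log(2\pi ev/\kappa).\tag{14}$$
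The right side also bounds $\Psi^-_\kappa(R)$ from below whenever $H(X)\le R$. To see this, replace $U$ by the midpoint of its cell in a fine partition. This changes $v$ and the distortion of every feasible test channel by a vanishing amount.

For $R\le1$, take $L=2p$. Then $H(X)=R$ and $v\le p$, so (14) is at least $\frac12\log s-1.05$. This proves (c) for $R\le1$. Together with the bound $\frac1{16}$ and $G(s)\le\log(e(1+s))$, it also completes (b).

For $R>1$, take $L=\lfloor2^R\rfloor-1\ge2^R/3$. Then $H(X)\le R$ and $v=\frac16$, so (14) is at least $R+\frac12\log\kappa-2.4$. This completes (c).

## Appendix E: Proof of Lemma 4

Draw $\lfloor2^{DR}\rfloor$ independent uniform points on the sphere of radius $\sqrt D$, and fix $\boldsymbol e$. The normalized inner product $\lambda$ of one point with $\boldsymbol e$ has density proportional to $(1-\lambda^2)^{(D-3)/2}$. It therefore lies in $[\mu,\mu+\delta]$ with probability $2^{-DR_0-o(D)}$.

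Put $a_0=\min\{(R-R_0)/2,\delta^4/8\}$. With probability $1-o(1)$, at least $J$ points lie in this band. Given all the values of $\lambda$, the directions $\boldsymbol v_j$ of the first $J$ such points are independent and uniform on the unit sphere of $\boldsymbol e^\perp$. Some pair has inner product above $\delta^2$ with probability at most $J^2e^{-(D-1)\delta^4/2}=o(1)$.

Each fixed $\boldsymbol e$ thus has the required points with probability $1-o(1)$. By Fubini's theorem, some codebook has them for at least half of all $\boldsymbol e$.
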